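# Selecting Spatial Confounders Across Multiple Exposures and Outcomes: Minimax Rates, Valid Inference and a Conditional Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial studies often choose their adjustment variables from a large dictionary of covariates and graph-Laplacian eigenvectors. With one outcome and no propensity model, root-$N$ estimation after choosing $s$ of $p$ variables requires $s\log p\lesssim\sqrt N$ in the worst case. We determine how this limit changes when $L$ exposure levels and $O$ outcomes share their confounders. We assume positivity, sub-Gaussian errors and bounded sparse eigenvalues, but no low-rank structure. For $p\ge\max(N,O,s^3)$ and $s\log^2p\ll N/L$, the minimax root mean squared error of the average treatment effects has order
$$\sqrt{L/N}\,\big\{1+s\log p/\sqrt{NO}\big\}.$$
For two exposure levels, the lower bound holds up to logarithms for the eigenbasis of every connected graph. For fixed $L$ and errors that are independent across outcomes, a polynomial-time estimator attains the rate. If the outcome loadings are also incoherent and $s\log p\ll\sqrt{NO}$, each effect has a valid confidence interval with at most the oracle AIPW variance. For Gaussian errors with unknown correlation the statistical limit is unchanged. The polynomial-time limit, however, drops to $\max(N^{1/2}O^{1/4},O)$ up to logarithms, for two exposure levels and $O=N^b$ with $0<b<1$, assuming the bipartite planted clique conjecture.

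## 1 Introduction

Environmental health studies increasingly examine several exposures and many diseases at once. Zhou, Reich and Yang (2026) relate four combinations of PFAS exposure to 13 chronic conditions in 5,495 water systems. They arrange the potential outcomes in a tensor and represent unmeasured spatial confounders by Laplacian eigenvectors. One set of eigenvectors is selected for the whole tensor, and effects are reported with augmented inverse probability weighted (AIPW) intervals. The premise is that a joint analysis controls confounding better than separate analyses can.

We ask whether this premise is true, and by how much. The error bound in their main text leaves the question open. It concerns recovery of the tensor, does not vanish for a fixed number of outcomes, and contains no term for the search over eigenvectors. The asymptotic variance of AIPW cannot show a gain either, because it does not depend on which consistent outcome model is used. Any gain must lie in the amount of confounding that can be removed before bias overtakes the standard error.

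Much of the spatial literature concerns the scale at which to adjust and the conditions under which adjustment identifies an effect (Keller and Szpiro, 2020; Guan et al., 2023; Huang, 2026). Prim et al. (2025) extend spectral adjustment to several exposures and outcomes. The cost of selection has been studied mainly in high-dimensional regression. For one outcome, valid inference is available when $s\log p\ll\sqrt N$ (Belloni et al., 2014), even without a propensity model (Athey et al., 2018). Cai and Guo (2017) show that this limit cannot be improved in general. It can be passed if the design distribution is known or the exposure model is very sparse (Javanmard and Montanari, 2018; Bradic et al., 2019).

Shared sparsity is known to improve logarithmic factors in estimation (Lounici et al., 2011), and Farrell (2015) uses it across treatment levels. Two other works are closest to ours. Bellec and Romon (2021) construct intervals and ellipsoids in multi-response regression. With unknown design covariance they require $\min(s,s_\Omega)\sqrt{\{O+\log(p/s)\}\log p}\ll\sqrt N$, where $s_\Omega$ is the sparsity of a precision-matrix column. This condition tightens as outcomes are added, whereas ours relaxes and involves no $s_\Omega$. Xie and Huang (2026) study computational barriers for linear functionals in single-response regression. The barrier found here has a different source, namely correlation between outcomes.

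Our results rest on one fact. The errors caused by selection form a vector with $LO$ entries. Apart from a negligible noise term, its Euclidean length can be kept as small as the error for a single entry. The sampling noise, in contrast, has a length that grows like $\sqrt{LO}$. A similar dimension-free bound is familiar in robust mean estimation (Chen et al., 2018).

We make three contributions.

1. We find the minimax rate. Joint selection moves the limit on $s\log p$ from $\sqrt{N/L}$ to $\sqrt{NO}$, as long as $s\log p\ll N/L$. We also give a lower bound for the eigenbasis of every connected graph.
2. For fixed $L$ and independent errors, we attain the rate in polynomial time and construct confidence intervals that are valid after selection.
3. For Gaussian errors with unknown correlation, we find the best polynomial-time rate up to logarithms, conditionally on a planted clique conjecture.

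The table shows the largest $s$ that permits root-$N$ estimation, up to logarithms. It takes $L=2$, $O=N^b$ with $0<b<1$, and the worst case over dictionaries.

| Setting | Any estimator | Polynomial time |
|---|---|---|
| One outcome (known) | $N^{1/2}$ | $N^{1/2}$ |
| $O$ outcomes, independent errors | $(NO)^{1/2}$ | $(NO)^{1/2}$ |
| $O$ outcomes, unknown Gaussian covariance | $(NO)^{1/2}$ | $\max(N^{1/2}O^{1/4},O)$, under the conjecture |

Section 2 gives the model and the estimators, Section 3 states the theory, and Section 4 discusses limitations. All proofs are in Supplements A and B.

## 2 Spatial Causal Model with Shared Confounders

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $N\to\infty$, and all other dimensions may depend on $N$. The notation $a\ll b$ means $a/b\to0$, $a\lesssim b$ means that $a/b$ is bounded, and $a\lesssim_P b$ means that it is bounded in probability. "With high probability" means with probability tending to one. Upper bounds hold along every sequence of laws satisfying the stated assumptions, and are therefore uniform.

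### 2.2 Potential Outcomes and the Dictionary

Unit $i\le N$ receives exposure level $A_i\in\{1,\dots,L\}$. The potential outcomes form a tensor $\mathcal Y=\mathcal Y^*+\mathcal E\in\mathbb R^{N\times L\times O}$. Let $M_\ell\in\mathbb R^{N\times O}$ be the slice of $\mathcal Y^*$ at level $\ell$.

We observe a dictionary $X\in\mathbb R^{N\times p}$ whose first column is the vector of ones. Its other columns may be covariates, their transformations, or eigenvectors of one or several graphs. Both $X$ and $\mathcal Y^*$ may be random. Let $\bar x$ be the vector of column means of $X$. Let $X_\ell$, $Y_\ell$ and $E_\ell$ collect the dictionary rows, observed outcomes and errors of the $n_\ell$ units at level $\ell$. Put $n=N/L$.

The targets are
$$\psi_{\ell o}=\frac1N\sum_i\mathcal Y^*_{i\ell o},\qquad \theta_{\ell\ell'o}=\psi_{\ell o}-\psi_{\ell'o}.$$
We measure accuracy by the root mean squared error over all these average treatment effects:
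$$\operatorname{err}(\hat\theta)^2=\frac1{L^2O}\sum_{\ell,\ell',o}(\hat\theta_{\ell\ell'o}-\theta_{\ell\ell'o})^2 .$$

### 2.3 Causal Assumptions

**Assumption 1 (SUTVA and latent ignorability).** Unit $i$ reveals the vector $\mathcal Y_{iA_i:}$. Given $(X,\mathcal Y^*)$, the errors are independent of the exposures and independent across units. They have mean zero and satisfy $\mathbb E\exp(z^\top\mathcal E_{i\ell:})\le\exp(\|z\|^2/2)$ for all $z\in\mathbb R^O$.

The last condition fixes the scale of the outcomes and allows any dependence between them. Some results use one of two special cases, again conditionally on $(X,\mathcal Y^*)$.

- **Independent errors:** the entries of $\mathcal E_{i\ell:}$ are independent, with unknown variances $\sigma_{\ell o}^2$ that are bounded away from zero.
- **Correlated Gaussian errors:** $\mathcal E_{i\ell:}\sim N(0,\Sigma_\ell)$ with unknown $\Sigma_\ell\preceq I$.

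The first case includes the error model of Zhou et al. (2026).

**Assumption 2 (Latent positivity).** For a constant $q\in(0,1/2]$ and all $i,\ell$,
$$\pi_{i\ell}=\mathbb P(A_i=\ell\mid X,\mathcal Y^*,A_1,\dots,A_{i-1})\ge q/L .$$

The propensities need not be smooth, sparse or estimable, and exposures may be spatially dependent. Our lower bounds use only exposures that are independent given the latent variables.

### 2.4 A Three-Step Procedure

The procedure uses $q$, a bound $s$ on the number of confounders, and a conditioning constant $\kappa$. The last two are defined in Section 3.1. Put
$$t=s\log p,\qquad m=\lceil9\kappa^6\rceil s,\qquad \lambda=8q^{-1}\sqrt{\kappa\log p/n}.$$
If any step is undefined, the estimate is set to zero.

#### Step 1: Balancing weights

Following Zubizarreta (2015) and Athey et al. (2018), let $w_\ell\in\mathbb R^{n_\ell}$ minimize $\|w\|$ subject to
$$\|\bar x-X_\ell^\top w\|_\infty\le\lambda,\qquad\|w\|_\infty\le1/(qn).$$
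Write $g_\ell=\bar x-X_\ell^\top w_\ell$ for the remaining imbalance.

#### Step 2: Adjustment for a candidate set

For a set $S$ of columns, let $X_{\ell S}$ be the corresponding submatrix of $X_\ell$. Let $P_S$ project onto its span, and put $P_S^\perp=I-P_S$. Let $\hat B_\ell(S)\in\mathbb R^{p\times O}$ be the least squares coefficient of $Y_\ell$ on these columns, padded with zeros. Define
$$\hat\psi_\ell(S)=Y_\ell^\top w_\ell+\hat B_\ell(S)^\top g_\ell=Y_\ell^\top(w_\ell+v_{\ell S}),\qquad v_{\ell S}=X_{\ell S}(X_{\ell S}^\top X_{\ell S})^{-1}(g_\ell)_S. \tag{1}$$
Stack these vectors as the rows of $\hat\Psi(S)\in\mathbb R^{L\times O}$. Effects are estimated by differences of rows.

#### Step 3: Joint selection

We consider three rules.

**Stability rule.** Choose the set whose estimates change least under further adjustment,
$$\hat S\in\arg\min_{|S|\le s}\ \max_{|T|\le s}\ \|\hat\Psi(S\cup T)-\hat\Psi(S)\|_F,$$
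and report $\hat\Psi(\hat S)$. This is a multivariate form of the change-in-estimate criterion (Greenland, 1989). Comparison through unions of models goes back to Cai and Low (2004); see also Goldenshluger and Lepski (2011). The rule is an exhaustive search.

**Swap search.** Fix a level $\ell$ and a matrix $Z$ with $n_\ell$ rows. Start from any set $S$ of size $m$. Exchange one member for one nonmember whenever this lowers $\|P_S^\perp Z\|_F^2$ by more than $1/m$. Stop when no such exchange exists.

**Largest-root averaging.** This rule aims to make the largest eigenvalue of the residual covariance small. Given $\ell$ and $Z$, put $G_S=Z^\top P_S^\perp Z$, $R=1+\|Z\|_F^2$ and $J=\lceil R^2\log(2O)\rceil$. For $j=1,\dots,J$, let
$$W_j\propto\exp\Big(R^{-2}\sum_{i<j}G_{S_i}\Big),\qquad\operatorname{tr}W_j=1,$$
and let $S_j$ be the result of swap search on $ZW_j^{1/2}$. Report $\hat\psi_\ell=J^{-1}\sum_j\hat\psi_\ell(S_j)$. The update is matrix multiplicative weights (Arora and Kale, 2016), which Dong et al. (2019) use for robust mean estimation.

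The *standardized* version of largest-root averaging takes $Z=Y_\ell\operatorname{diag}(\hat\sigma_{\ell o})^{-1}$. Here $n_\ell\hat\sigma_{\ell o}^2$ is the residual sum of squares from swap search on outcome $o$ alone.

## 3 Theoretical Properties

### 3.1 Structural Assumptions

Throughout, $p\ge\max(N,O)$, $s\ge2$ and $t\ll n$.

**Assumption 3 (Shared confounders).** There is a set $S^*$ with $|S^*|\le s$ such that $M_\ell=X(B_\ell+D_\ell)$ for every $\ell$, where the rows of $B_\ell$ outside $S^*$ vanish. Each column $d$ of $D_\ell$ satisfies $\|d\|_1\le\delta$ and $\|d\|_\infty\le\delta/s$, where $\delta\to0$. The entries of $\mathcal Y^*$ are at most $p^4$ in absolute value.

The final bound is used only for running times. No rank or minimum signal strength is assumed.

A Tucker model whose unit factors are spanned by $s$ dictionary columns satisfies Assumption 3 with $\delta=0$. The remainder $D_\ell$ accommodates spectral decay of the kind assumed by Zhou et al. (2026). Suppose that the $j$th eigenvector, scaled to have mean square one, has coefficients bounded by $Cj^{-\gamma}$ with $\gamma>1$. Placing the first $\lfloor s/2\rfloor$ eigenvectors in $S^*$ gives $\delta\lesssim s^{1-\gamma}$. The other half of $S^*$ remains available for covariates and for eigenvectors of any frequency.

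**Assumption 4 (Sparse eigenvalues).** For a constant $\kappa\ge2$, the following holds with high probability. We have $\max_{i,j}X_{ij}^2\le\kappa n/\log p$, and
$$\kappa^{-1}n\|b\|^2\le\|X_\ell b\|^2\le\kappa n\|b\|^2$$
for all $\ell$ and all $b$ with at most $3m$ nonzero entries.

For bounded eigenbases, such as the cosine basis of a rectangular lattice, Assumption 4 follows from positivity when $L$ is fixed and $s\log^4N\ll N$. Indeed, suppose $X/\sqrt N$ is orthogonal and the entries of $X$ are bounded. If each row is retained independently with a fixed probability $\pi$, the retained matrix $X'$ satisfies $\|X'b\|^2/(\pi N\|b\|^2)\to1$ in probability, uniformly over such $b$ (Rudelson and Vershynin, 2008). By Assumption 2, each exposure group can be coupled to contain such a sample with $\pi=q/L$. Hence $\kappa=\max(L,2/q)$ works.

### 3.2 Minimax Bounds

Define
$$\varepsilon=\sqrt{\frac tn}+\frac{t}{\sqrt{NO}}+\delta\sqrt{\log p}.$$
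Let $\Psi^\circ$ have rows $\psi^\circ_\ell=\psi_\ell+E_\ell^\top w_\ell$. This is the infeasible estimator that is free of confounding bias.

**Theorem 1 (Upper bound).** *Under Assumptions 1–4, the stability rule satisfies $\|\hat\Psi(\hat S)-\Psi^\circ\|_F\lesssim_P\varepsilon\sqrt{LO/n}$. Consequently,*
$$\operatorname{err}(\hat\theta)\lesssim_P\sqrt{\frac LN}\Big(1+\frac{s\log p}{\sqrt{NO}}+\delta\sqrt{\log p}\Big). \tag{2}$$

**Theorem 2 (Lower bounds).** *There is a constant $c>0$ for which the following statements hold. All laws below have $\delta=0$ and independent standard normal errors.*

*(a) Suppose $s^3\le p$ and $s\log^2p\ll n$. For every estimator there is a sequence of laws satisfying Assumptions 1–4 such that, for large $N$,*
$$\mathbb P\bigg\{\operatorname{err}(\hat\theta)\ge c\sqrt{\frac LN}\Big(1+\frac{s\log p}{\sqrt{NO}}\Big)\bigg\}\ge\frac13 .$$

*(b) Let $L=2$ and $X=\sqrt N\Phi$, where $\Phi$ is any orthogonal matrix with first column $\mathbf 1/\sqrt N$. For every estimator there is a sequence of laws with this dictionary, satisfying Assumptions 1–3, such that, for large $N$,*
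$$\mathbb P\bigg\{\operatorname{err}(\hat\theta)\ge\frac c{\sqrt N}\Big(1+\frac{s}{\sqrt{NO}\,\log^{3/2}N}\Big)\bigg\}\ge\frac13 .$$

Part (a) matches (2) up to a constant. Part (b) applies to the combinatorial Laplacian of every connected graph. Whenever Assumption 4 holds, it matches (2) up to a factor $\log^{5/2}N$.

In both parts, the second term is forced by tensors in which all outcomes have the same mean. In part (a) the tensor has rank one. A low-rank assumption therefore cannot remove this term.

The usual product-rate argument for AIPW does not give Theorem 1. Without low rank, the outcome regressions cannot be estimated more accurately than $\sqrt{s/n}$, even if $S^*$ is known and $O$ is large. A propensity model on the same $s$ variables has an error of the same order. Their product is negligible only when $s\ll\sqrt n$.

**Theorem 3 (Polynomial time).** *Let $L$ be fixed, and let Assumptions 1–4 hold with independent errors. Standardized largest-root averaging satisfies*
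$$\|\hat\psi_\ell-\psi_\ell^\circ\|^2\lesssim_P(\varepsilon+\varepsilon^2)\,O/n\quad\text{for each }\ell,$$
*and hence attains (2). With high probability its running time is bounded by a fixed polynomial in $p$.*

### 3.3 Inference for Average Treatment Effects

For $\ell\ne\ell'$, consider the interval
$$\hat\theta_{\ell\ell'o}\pm z_{\alpha/2}\big(\hat\sigma_{\ell o}^2\|w_\ell\|^2+\hat\sigma_{\ell'o}^2\|w_{\ell'}\|^2\big)^{1/2}. \tag{3}$$
In the *leave-one-outcome-out* version, the sets $S_j$ are computed without outcome $o$ and then applied to outcome $o$ through (1).

**Theorem 4 (Confidence intervals).** *Assume the conditions of Theorem 3, together with $s\log p\ll\sqrt{NO}$ and $\delta\sqrt{\log p}\to0$.*

*(a) The coverage of (3), averaged over outcomes, tends to $1-\alpha$.*

*(b) Let $O\ge2$ and fix an outcome $o$. Suppose $y_o^2\le h\|y\|^2$ for every $y$ in the row space of each $M_\ell$, where $h\le1/2$ and $h\lesssim1/O$. Then the leave-one-outcome-out estimator is asymptotically normal, and the coverage of its interval (3) tends to $1-\alpha$.*

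*In both cases the estimation error equals $(E_\ell^\top w_\ell-E_{\ell'}^\top w_{\ell'})_o$ up to a negligible term; in (a) this holds for a uniformly chosen $o$. With high probability, the conditional variance of this leading term is at most that of AIPW with the true means and propensities.*

The condition in (b) follows from the outcome incoherence assumed by Zhou et al. (2026). In their notation one can take $h=\mu_0r_3/O$, provided $\mu_0r_3$ is bounded and $O\ge2\mu_0r_3$. Some such condition is needed for a prespecified outcome, since the other outcomes could otherwise be pure noise.

The order $\sqrt{NO}$ cannot be improved in the setting of Theorem 2(a). That construction has $h=1/O$ and forces an error of order $t/(N\sqrt O)$ in each single effect $\theta_{12o}$.

### 3.4 Correlated Outcomes

Theorem 1 allows correlated errors, but Theorem 3 does not. With independent errors, a large residual eigenvalue points to a combination of outcomes that is still confounded. With unknown correlation it may reflect only noise. The next theorem shows that this difficulty is not specific to our algorithm.

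We use the following conjecture from Brennan and Bresler (2020). As is common for Gaussian problems, algorithms may use real arithmetic and sample standard continuous distributions.

**Bipartite planted clique conjecture.** Let $d_1,d_2$ be polynomially related, with $k_1\ll\sqrt{d_1}$ and $k_2\ll\sqrt{d_2}$. Consider a $d_1\times d_2$ matrix of independent fair bits. No randomized polynomial-time test can decide, with both error probabilities tending to zero, whether a uniformly chosen $k_1\times k_2$ submatrix has been set to one.

Define
$$r_{\rm poly}=\frac1{\sqrt N}+\min\Big\{\frac{s\log p}{NO^{1/4}},\ \sqrt{\frac{s\log p}{NO}}\Big\}.$$

**Theorem 5 (Computational limit).** *Consider laws satisfying Assumptions 1–4 with $\delta=0$ and correlated Gaussian errors.*

*(a) For fixed $L$, a polynomial-time estimator satisfies $\operatorname{err}(\hat\theta)\lesssim_Pr_{\rm poly}$.*

*(b) Let $L=2$, $p=N^3$, $s=\lceil N^a\rceil$ and $O=\lceil N^b\rceil$, with $a,b\in(0,1)$. Under the bipartite planted clique conjecture, no polynomial-time estimator satisfies $\operatorname{err}(\hat\theta)\lesssim_Pr_{\rm poly}/\log^3N$ along every sequence of such laws.*

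For example, take $O=N^{1/2}$ and ignore logarithms. One outcome supports $s$ up to $N^{1/2}$, and the joint analysis supports $s$ up to $N^{3/4}$. With unknown error correlation, efficient algorithms stop at $N^{5/8}$ if the conjecture holds.

## 4 Discussion

Joint analysis of exposures and outcomes has a precise benefit for confounding control. It multiplies the number of confounders that can be selected at the parametric rate by $\sqrt{LO}$, until $s\log p$ approaches the size of an exposure group. The benefit comes from sharing the confounders and requires neither low rank nor a propensity model.

The results have several limitations. Confounders must be representable in the dictionary as in Assumption 3, and a bound on $s$ must be supplied. Exposure groups must have comparable sizes. Our constants and iteration counts are chosen for the proofs, and we have not studied finite-sample performance. The exact lower bound and the computational barrier use dictionaries with many covariates. For a pure eigenbasis a logarithmic gap remains, and we prove no computational barrier there.

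Two extensions remain open. One is the best polynomial-time rate when $L$ grows. The other is the further gain available when the propensities are also sparse in the dictionary.

## Supplement A: Proofs of the Upper Bounds

### A.1 Preliminaries

**Lemma 1.** *With high probability, the weights $\{1/(N\pi_{i\ell}):A_i=\ell\}$ are feasible in Step 1 for every $\ell$. Moreover, uniformly over $\ell$, sets with $|S|\le3m$, vectors $b$ with at most $3m$ nonzero entries, and columns $d$ of $D_\ell$,*
$$\|w_\ell\|^2\asymp\frac1n,\qquad\|v_{\ell S}\|\lesssim\frac{\sqrt t}n,\qquad|g_\ell^\top b|\lesssim\frac{\sqrt t}n\|X_\ell b\|, \tag{4}$$
$$|g_\ell^\top d|\le\lambda\delta,\qquad\|X_\ell d\|^2\le\kappa n\delta^2/s. \tag{5}$$

*Proof.* By Assumption 4, with high probability each column of $X$ has squared norm at most $\kappa N$ and obeys the stated entry bound. Condition on such an $X$ and on $\mathcal Y^*$.

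The variables $(1\{A_i=\ell\}/\pi_{i\ell}-1)X_{ij}/N$ are martingale differences. They are bounded by $K=\sqrt\kappa/(q\sqrt{n\log p})$, and their conditional variances sum to at most $V=\kappa/(qn)$. By the inequality of Freedman (1975), their sum exceeds $\lambda$ in absolute value with probability at most
$$2\exp\{-\lambda^2/(2V+2K\lambda/3)\}\le2p^{-8}.$$
A union bound over the $Lp\le p^2$ pairs $(\ell,j)$ proves feasibility.

The intercept column gives $n/\kappa\le n_\ell\le\kappa n$ and $\mathbf 1^\top w_\ell\ge1-\lambda$. Together with $\|w_\ell\|_\infty\le1/(qn)$, this yields $\|w_\ell\|^2\asymp1/n$. The rest of (4) follows from
$$\|v_{\ell S}\|^2\le\kappa|S|\lambda^2/n,\qquad|g_\ell^\top b|\le\lambda\sqrt{3m}\,\|b\|.$$

The first bound in (5) is Hölder's inequality. For the second, the extreme points of $\{\|d\|_1\le\delta,\ \|d\|_\infty\le\delta/s\}$ have $s$ nonzero entries and norm $\delta/\sqrt s$. Apply Assumption 4 and convexity. ∎

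From now on we condition on $(X,\mathcal Y^*,A)$ in the events of Assumption 4 and Lemma 1. There are at most $e^{Ct}$ sets of size at most $3m$. For fixed matrices $H_\ell$, the variable $\sum_\ell\langle H_\ell,E_\ell\rangle$ is sub-Gaussian with variance proxy $\sum_\ell\|H_\ell\|_F^2$.

We use three standard consequences of covering arguments (Vershynin, 2012; the third is Theorem 5.39 with Remark 5.40).

- **(F1)** Among $e^u$ sub-Gaussian vectors in $\mathbb R^k$ with variance proxy $b^2$, the largest squared norm is $\lesssim_Pb^2(k+u)$.
- **(F2)** Over $e^u$ fixed projections $P$ of rank at most $k$, $\max\|PE_\ell\|^2\lesssim_Pk+O+u$.
- **(F3)** If the rows of $E_\ell$ have common covariance $\Sigma$, then $\|E_\ell^\top E_\ell-n_\ell\Sigma\|\lesssim_P\sqrt{nO}+O$.

Let $\Psi=(\psi_{\ell o})$. For any estimate $\hat\Psi$, we have $\operatorname{err}(\hat\theta)^2\le2\|\hat\Psi-\Psi\|_F^2/(LO)$. By (F1), $\|\Psi^\circ-\Psi\|_F^2\lesssim_PLO/n$. Hence
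$$\operatorname{err}(\hat\theta)\lesssim_Pn^{-1/2}+\|\hat\Psi-\Psi^\circ\|_F/\sqrt{LO}. \tag{6}$$

### A.2 Proof of Theorem 1

If $S\supseteq S^*$, the weights $w_\ell+v_{\ell S}$ balance the columns in $S^*$ exactly. Therefore
$$\hat\psi_\ell(S)-\psi_\ell^\circ=E_\ell^\top v_{\ell S}+D_\ell^\top(X_\ell^\top v_{\ell S}-g_\ell).$$
By (4) and (5), each entry of the second term is $\lesssim\lambda\delta$. The first terms, stacked over $\ell$, form a sub-Gaussian vector in $\mathbb R^{LO}$ with variance proxy $\lesssim t/n^2$. By (F1),
$$\xi:=\max_{S\supseteq S^*,\,|S|\le2s}\|\hat\Psi(S)-\Psi^\circ\|_F\lesssim_P\frac{\sqrt{t(LO+t)}}n+\lambda\delta\sqrt{LO}\lesssim\varepsilon\sqrt{\frac{LO}n}.$$

The stability criterion at $S^*$ is at most $2\xi$, so the same is true at $\hat S$. Taking $T=S^*$ gives
$$\|\hat\Psi(\hat S)-\Psi^\circ\|_F\le\|\hat\Psi(\hat S)-\hat\Psi(\hat S\cup S^*)\|_F+\xi\le3\xi .$$
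Now apply (6). ∎

### A.3 Two Deterministic Lemmas

For the rest of Supplement A, fix a level $\ell$ and drop it from $X_\ell,Y_\ell,E_\ell,B_\ell,D_\ell,w_\ell,g_\ell$ and $v_{\ell S}$. The first lemma is a matrix version of an argument of Shalev-Shwartz et al. (2010).

**Lemma 2.** *Let $f(S)=\|P_S^\perp Z\|_F^2$. Swap search stops after at most $m\|Z\|_F^2$ exchanges. Its output satisfies $f(S)\le f(T)+1$ for every $|T|\le s$.*

*Proof.* The bound on the number of exchanges is immediate. Rescale $X$ by $n^{-1/2}$, which does not change $f$. We may assume $T\not\subseteq S$.

Let $H$ and $H+\Delta$ be the least squares coefficients of $Z$ on $S$ and on $T$. The rows of $\Gamma=X^\top(Z-XH)$ vanish on $S$. Let $a=\|\Gamma_{j:}\|$ be the largest row norm over $j\in T\setminus S$. Let $b=\|H_{k:}\|$ be the smallest row norm over $k\in S\setminus T$. Then
$$\begin{aligned}f(S)-f(T)&=2\langle\Gamma,\Delta\rangle-\|X\Delta\|_F^2\\&\le2\sqrt s\,a\|\Delta_{T\setminus S}\|_F-\kappa^{-1}\big(\|\Delta_{T\setminus S}\|_F^2+\|H_{S\setminus T}\|_F^2\big)\\&\le\kappa sa^2-\kappa^{-1}(m-s)b^2 .\end{aligned}$$

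Now set row $k$ of $H$ to zero and row $j$ to $\Gamma_{j:}/\kappa$. The resulting residual sum of squares is at most $f(S)-a^2/\kappa+\kappa b^2$. Since the search has stopped, $a^2\le\kappa^2b^2+\kappa/m$. As $m-s\ge\kappa^4s$, substitution gives $f(S)-f(T)\le\kappa^2s/m\le1$. ∎

**Lemma 3.** *Suppose $Z=XH+F$, where the rows of $H$ vanish outside $S^*$. Let $\bar H$ be the average of the least squares coefficients of $Z$ on the sets $S_1,\dots,S_J$ from largest-root averaging. Then*
$$\|(\bar H-H)^\top g\|^2\lesssim\frac t{n^2}\Big\{1+\lambda_{\max}(F^\top F)-\lambda_{\min}(F^\top F)+\max_{|S|\le3m}\|P_SF\|^2\Big\}.$$

*Proof.* Write $G_j=G_{S_j}$ and $\eta=R^{-2}$. Since $\|P_S^\perp ZW_j^{1/2}\|_F^2=\operatorname{tr}(W_jG_S)$, Lemma 2 gives
$$\operatorname{tr}(W_jG_j)\le\operatorname{tr}(W_jG_{S^*})+1\le\lambda_{\max}(F^\top F)+1 .$$
We have $0\preceq G_j\preceq RI$, so $e^{\eta G_j}\preceq(1+\eta)I+\eta G_j$. The Golden–Thompson inequality, $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$, now yields
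$$\log\operatorname{tr}e^{\eta\sum_{i\le j}G_i}\le\log\operatorname{tr}e^{\eta\sum_{i<j}G_i}+\eta\{1+\operatorname{tr}(W_jG_j)\}.$$
Sum over $j$ and divide by $\eta J\ge\log(2O)$ to obtain
$$\lambda_{\max}\Big(J^{-1}\sum_jG_j\Big)\le\lambda_{\max}(F^\top F)+3. \tag{7}$$

Let $H+\Delta_j$ be the least squares coefficient on $S_j$, and let $z$ be a unit vector. The vector $\Delta_jz$ is supported on $S_j\cup S^*$. Hence
$$z^\top G_jz=\|Fz-X\Delta_jz\|^2\ge\lambda_{\min}(F^\top F)+\tfrac12\|X\Delta_jz\|^2-2\|P_{S_j\cup S^*}F\|^2 .$$
Average over $j$ and use (7). This bounds $J^{-1}\sum_j\|X\Delta_jz\|^2$ by a constant times the expression in braces. By (4) and Jensen's inequality,
$$|g^\top(\bar H-H)z|^2\lesssim\frac t{n^2}\cdot\frac1J\sum_j\|X\Delta_jz\|^2 .$$
Take the supremum over $z$. ∎

### A.4 Proof of Theorem 3

Write $Y=XB+F$ with $F=E+XD$. Put $\rho=\|XD\|_F$, so that $\rho^2\le\kappa nO\delta^2/s$ by (5). Let $\Sigma$ be the diagonal error covariance.

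Apply (F2) to the projections $P_S$ and to the projection onto the column space of $XD$, which has rank at most $O$. With (F3), this gives
$$\Pi:=\max_{|S|\le3m}\|P_SF\|^2\lesssim_PO+t+\rho^2,\qquad\|F^\top F-n_\ell\Sigma\|\lesssim_P\sqrt{nO}+O+\rho^2. \tag{8}$$

*Standardization.* Let $F_o$ be column $o$ of $F$, and let $S$ be the output of swap search on outcome $o$. Enlarging $S$ to $S\cup S^*$ gives the lower bound below, and Lemma 2 gives the upper bound:
$$\|F_o\|^2-\|P_{S\cup S^*}F_o\|^2\le n_\ell\hat\sigma_{\ell o}^2\le\|F_o\|^2+1. \tag{9}$$
Since $\log O\le t$, (F1) and (5) give $\max_{o,S}\|P_SF_o\|^2\lesssim_Pt+n\delta^2\ll n$. Bernstein's inequality for sums of squares and (5) give $\max_o|\|F_o\|^2/n_\ell-\sigma_{\ell o}^2|\to0$ in probability. Thus
$$\max_o|\hat\sigma_{\ell o}^2-\sigma_{\ell o}^2|\to0\quad\text{in probability}. \tag{10}$$
In particular, $\Omega=\operatorname{diag}(\hat\sigma_{\ell o})$ and its inverse are bounded with high probability.

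The matrices $F^\top F-n_\ell\Omega^2$ and $F^\top F-n_\ell\Sigma$ have the same off-diagonal part. By (9),
$$\|F^\top F-n_\ell\Omega^2\|\le2\|F^\top F-n_\ell\Sigma\|+\Pi+1 .$$
Hence $\tilde F=F\Omega^{-1}$ satisfies $\|\tilde F^\top\tilde F-n_\ell I\|\lesssim_P\sqrt{nO}+O+t+\rho^2$.

*The error.* Let $\bar B=J^{-1}\sum_j\hat B_\ell(S_j)$. By (1),
$$\hat\psi_\ell-\psi_\ell^\circ=(\bar B-B)^\top g-D^\top g. \tag{11}$$
Lemma 3 is deterministic, so it applies to $Z=XB\Omega^{-1}+\tilde F$. Using (5) for the last term of (11),
$$\|\hat\psi_\ell-\psi_\ell^\circ\|^2\lesssim_P\frac t{n^2}\big(\sqrt{nO}+O+t+\rho^2\big)+O\lambda^2\delta^2\lesssim\frac On\Big(\frac t{\sqrt{nO}}+\frac tn+\frac{t^2}{nO}+\delta^2\log p\Big).$$
For fixed $L$ this is the stated bound. Then (6) and $\sqrt\varepsilon\le1+\varepsilon$ give (2).

Step 1 is a convex quadratic program, and $\|Z\|_F\lesssim p^5$ with high probability. The number of rounds and the number of exchanges are therefore polynomial in $p$. ∎

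### A.5 Proof of Theorem 4

The leading term is a sum of independent variables with variance
$$\sigma_{\ell o}^2\|w_\ell\|^2+\sigma_{\ell'o}^2\|w_{\ell'}\|^2\asymp1/n .$$
Its weights are at most $1/(qn)$ in absolute value. The Berry–Esseen theorem therefore gives asymptotic normality uniformly in $o$. The variance estimate is consistent by (10). Oracle AIPW has an error of the same form with weights $1/(N\pi_{i\ell})$. These weights are feasible by Lemma 1, so their norm is at least $\|w_\ell\|$.

It remains to show that $\sqrt n(\hat\psi_{\ell o}-\psi^\circ_{\ell o})\to0$ in probability. Note that $\varepsilon\to0$.

(a) Draw $o$ uniformly, independently of the data. Theorem 3 and Markov's inequality, applied conditionally on the data, give the claim.

(b) Let $\bar v$ be the average of the vectors $v_{S_j}$ computed without outcome $o$. Define
$$\beta=(B+D)^\top X^\top(w+\bar v)-\psi_\ell .$$
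This vector lies in the row space of $M_\ell$, and
$$Y^\top(w+\bar v)-\psi_\ell^\circ=\beta+E^\top\bar v .$$
Theorem 3 bounds the left side on the coordinates other than $o$. By (4) and (F2), $\|E^\top\bar v\|^2\lesssim_Pt(O+t)/n^2$. Hence $\|\beta_{-o}\|^2\lesssim_P(\varepsilon+\varepsilon^2)O/n$, and
$$\beta_o^2\le\frac h{1-h}\|\beta_{-o}\|^2\lesssim_P\frac{\varepsilon+\varepsilon^2}n .$$
Finally, $\bar v$ is independent of column $o$ of $E$. Thus $|(E^\top\bar v)_o|\lesssim_P\sqrt t/n\ll n^{-1/2}$. ∎

### A.6 Proof of Theorem 5(a)

We give one estimator for each term in the minimum, and use the one with the smaller bound. Both run in polynomial time with high probability and can be stopped otherwise.

*The second term.* Use largest-root averaging with $Z=Y$. By (F3), $\|E\|^2\lesssim_Pn+O$. Lemma 3 and (11) give $\|\hat\psi_\ell-\psi_\ell^\circ\|^2\lesssim_Pt(n+O)/n^2$. By (6), the error is $\lesssim_Pn^{-1/2}+\sqrt{t/(nO)}$.

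*The first term.* Use $\hat\psi_\ell(S)$, where $S$ is the output of swap search on $Y$. Write $M=XB$, $a=\|P_S^\perp M\|_F$ and $\Lambda=t\sqrt O$. We claim that $a^2\lesssim\Lambda$ with high probability.

Let $T=S^*\setminus S$. If $T$ is empty, then $a=0$. Otherwise define two matrices with unit columns.

- The columns of $U_1$ are the normalized columns of $P_S^\perp X_T$. Adding $j\in T$ to $S$ lowers the residual sum of squares by $\|Y^\top u\|^2$, where $u$ is the corresponding column.
- For $j\in T$, the matrix $U_2$ has one column for each $k\in S\setminus S^*$. This column $u$ lies in the span of $X_{S\cup\{j\}}$ and is orthogonal to all its columns except the $k$th. Deleting $k$ from $S\cup\{j\}$ raises the residual sum of squares by $\|Y^\top u\|^2$.

Before normalization, the first Gram matrix is a Schur complement of a Gram matrix covered by Assumption 4. The second is a principal submatrix of the inverse of such a matrix. The eigenvalues of $U_1^\top U_1$ and $U_2^\top U_2$ therefore lie in $[\kappa^{-2},\kappa^2]$.

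The columns of $P_S^\perp M=P_S^\perp X_TB_T$ lie in the span of $U_1$. Also $U_2^\top M=U_2^\top X_TB_T$ and $\|X_TB_T\|_F^2\le\kappa^2a^2$. Thus
$$\|U_1^\top M\|_F^2\ge\kappa^{-2}a^2,\qquad\|U_2^\top M\|_F^2\le\kappa^4a^2. \tag{12}$$

As $S$ and $j$ vary, there are at most $e^{Ct}$ such matrices $U$, each with $k_U\le m$ columns. For fixed $U$, the variable $\|U^\top E\|_F^2$ has mean $k_U\operatorname{tr}\Sigma_\ell$. It is a weighted sum of at most $mO$ independent $\chi^2_1$ variables, with weights at most $\kappa^2$. It deviates from its mean by more than $2\kappa^2(\sqrt{mOx}+x)$ with probability at most $2e^{-x}$ (Laurent and Massart, 2000, Lemma 1). The cross term $\langle U^\top M,U^\top E\rangle$ is normal with variance at most $\kappa^2\|U^\top M\|_F^2$.

Take $x$ to be a large multiple of $t$. With high probability, for all these $U$,
$$\tfrac12\|U^\top M\|_F^2-C\Lambda\le\|U^\top Y\|_F^2-k_U\operatorname{tr}\Sigma_\ell\le2\|U^\top M\|_F^2+C\Lambda. \tag{13}$$

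If $a^2\le2\kappa^2C\Lambda$, the claim holds. Otherwise, (12) and (13) show that some $j\in T$ gains at least
$$\operatorname{tr}\Sigma_\ell+\{a^2/(2\kappa^2)-C\Lambda\}/s .$$
For this $j$, some $k\in S\setminus S^*$ costs at most
$$\operatorname{tr}\Sigma_\ell+(2\kappa^4a^2+C\Lambda)/(m-s).$$
The gain exceeds the cost by at most $1/m$, and the unknown trace cancels. Since $m-s\ge8\kappa^6s$, it follows that $a^2\lesssim\Lambda$.

Finally, $X\{\hat B_\ell(S)-B\}=P_SE-P_S^\perp M$ has squared operator norm $\lesssim_PO+t\sqrt O$. By (4), (11) and (6), the error is $\lesssim_Pn^{-1/2}+t/(nO^{1/4})$. ∎

## Supplement B: Proofs of the Lower Bounds

### B.1 Common Steps

We use three elementary devices.

*Testing.* Suppose two laws of the data are within total variation distance $\gamma$. Suppose also that their targets lie, with high probability, in two sets at distance $2r$. Under one of the laws, any estimator has error at least $r$ with probability at least $(1-\gamma)/2$, up to a vanishing term.

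*Conditioning.* Each construction below has latent variables that determine $(X,\mathcal Y^*)$, and given which the exposures and errors are independent. Conditioning on an event determined by these variables preserves the conditional law of the exposures and errors. It changes the joint law by at most the probability of the complement.

*Embedding.* Let $z_0=\mathbf 1/\sqrt O$. Given a scalar outcome $y_i$ with standard normal error, report $y_iz_0+(I-z_0z_0^\top)e_i$, where $e_i\sim N(0,I)$ is independent. This carries the same information, has $N(0,I)$ errors, and multiplies the mean by $z_0$.

It suffices to prove the two terms of each bound in Theorem 2 separately. For the first term, use the given dictionary in part (b), and an intercept with independent standard normal columns in part (a). Assign exposures independently and uniformly. Let $\mathcal Y^*_{i\ell o}=\psi_{\ell o}$ for all $i$, with independent $N(0,1/n)$ values.

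With high probability all $n_\ell\le2n$. The posterior is then normal with covariance at least $I/(3n)$. By Anderson's inequality, $\operatorname{err}(\hat\theta)^2$ is stochastically at least $2\chi^2_{(L-1)O}/(3nLO)$. This exceeds $c^2/n$ with probability at least $1/2$. Conditioning on $\max|\psi_{\ell o}|\le p^4$ has a vanishing effect. Assumption 4 for the normal dictionary is checked in Section B.2.

### B.2 Proof of Theorem 2(a)

The sparse prior follows the approach of Cai and Guo (2017). We generate the covariates from the exposure and outcome, which gives an exact model for a discrete exposure.

*Construction.* Let $T$ be a uniformly chosen set of $s'=s-1$ columns among the $p'=p-1$ columns other than the intercept. Put $v=\mathbf 1_T/\sqrt{s'}$ and $\alpha^2=t/(20n)$, so that $\alpha^2\log p\to0$. Independently draw $A_i$ uniformly, $\zeta_i\sim N(0,1)$ and $G_i\sim N(0,I_{p'})$. Under $P_\pm$, the covariates are
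$$x_i=a_iv+G_i,\qquad a_i=1\{A_i=1\}\,\alpha(1\pm\zeta_i).$$
The scalar outcome is $y_i=\sqrt{1+\alpha^2}\,\zeta_i$ if $A_i=1$, and $y_i=\zeta_i$ otherwise.

*The assumptions hold.* Put $u_i=v^\top x_i$ and $\beta=\alpha/\sqrt{1+\alpha^2}$. Gaussian conditioning gives
$$y_i\mid(x_i,T,A_i=1)\sim N\big(\pm\beta(u_i-\alpha),\,1\big).$$
At the other levels, $y_i$ is conditionally standard normal. After embedding, $M_1$ has rows $\pm\beta(u_i-\alpha)z_0^\top$ and the other slices vanish. This tensor has rank one and uses $s$ columns.

Let $r(u)$ be the density ratio of $N(\alpha,1+\alpha^2)$ to $N(0,1)$. Given $(X,T)$, the exposures are independent, with probabilities proportional to $(r(u_i),1,\dots,1)$. The event $\max_i|u_i|\le3\sqrt{\log p}$ has high probability. On it, $r(u_i)\to1$ uniformly. Conditioning on this event gives Assumptions 1–3.

For Assumption 4, first omit the terms $a_iv$. We have $n_\ell/n\to1$ uniformly in probability. The singular values of an $n_\ell\times k$ standard normal matrix lie within $\sqrt k+x$ of $\sqrt{n_\ell}$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35). The inner products of any $3m$ normal columns with the intercept form a vector of norm $\lesssim_P\sqrt{nt}$, uniformly. A union bound shows that all sparse singular values, divided by $\sqrt n$, tend to one.

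The omitted term has operator norm $\|a\|$, and $\|a\|^2\le3n\alpha^2\ll n$ with high probability. Also $\max X_{ij}^2\lesssim_P\log p\ll n/\log p$. Thus Assumption 4 holds.

*The targets are separated.* The average $\bar u$ differs from $\alpha/L$ by $\lesssim_PN^{-1/2}\ll\alpha$. With high probability, $z_0^\top\psi_1\le-\alpha\beta/4$ under $P_+$ and $z_0^\top\psi_1\ge\alpha\beta/4$ under $P_-$. In our loss, the two sets of targets are separated by at least
$$\frac{\alpha\beta}{2\sqrt{LO}}\asymp\sqrt{\frac LN}\,\frac t{\sqrt{NO}}.$$

*The laws are close.* Consider the laws before conditioning. Let $Q$ keep the law of $(A,y)$, which is the same for both signs, and draw independent standard normal covariates. Let $T'$ be an independent copy of $T$. Given $(A,y)$ with $\|a\|^2\le3n\alpha^2$,
$$1+\chi^2(P_\pm,Q)=\mathbb E\exp\Big(\frac{\|a\|^2|T\cap T'|}{s'}\Big)\le\Big(1+\frac{s'}{p'}e^{\|a\|^2/s'}\Big)^{s'}\le\exp\Big(\frac{s^2p^{3/10}}{p'}\Big)\to1 .$$
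The first inequality is the convex comparison of sampling without and with replacement (Hoeffding, 1963). The limit uses $s^3\le p$. Hence the total variation distance between $P_+$ and $P_-$ tends to zero, and the testing device completes the proof. ∎

### B.3 Proof of Theorem 2(b)

We construct a sparse confounder that imitates a constant effect in every spectral coordinate. Matching characteristic functions on a bounded interval is a device used by Cai and Jin (2010).

*Exposures.* Code the exposures as independent uniform signs. Put $K=4\sqrt{\log N}$ and $h=A/K^2+G/K$, where $G\sim N(0,I_N)$. Given $h$, the exposures are independent, with $\mathbb P(A_i=\pm1\mid h)\propto e^{\pm h_i}$. With high probability $\|h\|_\infty\le1/2$, and then these probabilities exceed $1/4$.

Let $a=\Phi^\top A$ and $\xi=K\Phi^\top h$. Given $A$, the $\xi_j$ are independent $N(a_j/K,1)$ variables. This step uses only the orthogonality of $\Phi$.

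*Coefficient laws.* Let $\epsilon=s/(100N)$, let $f(b)=K/\{\pi(1+K^2b^2)\}$ be a Cauchy density, and let $Q=(1-\epsilon)\delta_0+\epsilon f$. Note that $f*f\le2f$.

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\rho=c_1\epsilon/K^2$ for a small constant $c_1$. For $|x|\le K$, let $k_x$ be the real function with Fourier transform
$$\hat k_x(\omega)=\int e^{\mathrm i\omega b}k_x(b)\,db=\chi(\omega/K)\big(e^{\mathrm i\omega\rho x+\rho^2\omega^2/2}-1\big).$$
For $|x|>K$, put $k_x=0$.

The function $\omega\mapsto\hat k_x(K\omega)$ is supported on $[-2,2]$. It and its second derivative are bounded by $C\rho K^2$. Integrating by parts twice gives $|k_x|\le C'\rho K^2f$. Thus $|Q*k_x|\le\epsilon f$ when $c_1$ is small. Since $\hat k_x(0)=0$,
$$Q_x=Q+Q*k_x$$
is a probability measure with mass $1-\epsilon$ at zero.

*The two models.* Let $\tau=\rho/K\asymp s/(N\log^{3/2}N)$, and let $e\sim N(0,I_N)$ be independent noise.

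- Under $P_1$, $y=\tau A+\Phi b+e$, where the $b_j\sim Q$ are independent of each other and of $(A,h)$.
- Under $P_0$, $y=\Phi b+e$, where, given $(A,h)$, the $b_j\sim Q_{\xi_j}$ are independent.

In both models $b$ is independent of $A$ given $h$. The effects are $2\tau$ and $0$.

*The laws are close.* By Hoeffding's inequality, $\max_j|a_j|\le K$ with high probability. Fix such an $A$. The coordinates of $\Phi^\top y$ are independent in both models. Their characteristic functions under $P_1$ and $P_0$ are
$$e^{-\omega^2/2}\hat Q(\omega)e^{\mathrm i\omega\tau a_j}\quad\text{and}\quad e^{-\omega^2/2}\hat Q(\omega)\{1+\mathbb E\hat k_{\xi_j}(\omega)\}.$$
We have $\mathbb E\exp(\mathrm i\omega\rho\xi_j+\rho^2\omega^2/2)=\exp(\mathrm i\omega\tau a_j)$. Also $\mathbb P(|\xi_j|>K)\le N^{-6}$ for large $N$. The two characteristic functions therefore differ by at most $CN^{-6}e^{-\omega^2/2}$ when $|\omega|\le K$. For $|\omega|>K$, both are at most $e^{-\omega^2/2}$ in modulus.

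By Fourier inversion, the two densities differ uniformly by at most $CN^{-6}$. Under $P_1$, the coordinate lies outside $[-N^3,N^3]$ with probability at most $CN^{-3}$. Its total variation distance is thus at most $CN^{-3}$. Summing over $j$ shows that the distance between $P_0$ and $P_1$ tends to zero.

*Conclusion.* By Markov's inequality, $b$ has at most $s-1$ nonzero entries with probability at least $0.99$. Condition both laws on this event, on $\|h\|_\infty\le1/2$ and on $\|b\|_\infty\le N^3$. After embedding, both satisfy Assumptions 1–3. Their total variation distance is at most $0.03$ for large $N$, and their targets are at distance $\sqrt2\,\tau/\sqrt O$. The testing device completes the proof. ∎

### B.4 Proof of Theorem 5(b)

If the minimum in $r_{\rm poly}$ is at most $N^{-1/2}$ along a subsequence, the claim follows from Theorem 2(a). Assume otherwise. Put $s'=s-1$, $p'=p-1$ and
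$$k=\big\lfloor\min(\sqrt O/\log N,\ N/s)\big\rfloor .$$
Take a $\lfloor p'/3\rfloor\times O$ matrix of bits that may contain a planted $s'\times k$ block. These dimensions are covered by the conjecture. We convert this matrix into a causal data set, in the spirit of the reduction of Gao et al. (2017) for sparse canonical correlation.

*Adding an exposure column.* Draw $p'$ fair bits $\omega_j$. With high probability at least $p'/3$ of them equal one. Place the input rows at random among these positions, fill the other rows with fair bits, and prepend $\omega$ as a column.

Under the null, all entries are fair bits. Under the alternative, compare the result with an ideal matrix, in which a uniform set $T$ of $s'$ rows is planted in the first column and in a uniform set $T'$ of $k$ other columns. In both laws, $\omega$ is uniform given its sum, and $T$ is uniform among its ones. Their distance is therefore at most that between $\operatorname{Bin}(p',1/2)$ and $s'+\operatorname{Bin}(p'-s',1/2)$, plus a vanishing term. This is $\lesssim s/\sqrt p\to0$.

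*Making the entries normal.* We use the method of Ma and Wu (2015). Let $\phi$ be the standard normal density, $\gamma=c_2/\sqrt{\log p}$ and $r(x)=e^{\gamma x-\gamma^2/2}$. Replace each one by a draw from the density proportional to $\phi\min(r,2)$. Replace each zero by a draw from the density proportional to $\phi\,(2-r)_+$.

Since $r(x)\le2$ for $x\le\gamma^{-1}\log2$, a small $c_2$ ensures that a one becomes $N(\gamma,1)$ and a fair bit becomes $N(0,1)$, each within total variation $p^{-3}$. After transposing, we obtain a matrix $Z\in\mathbb R^{(O+1)\times p'}$. Up to vanishing total variation, $Z$ is standard normal under the null, and has added mean $\gamma\binom{1}{\mathbf 1_{T'}}\mathbf 1_T^\top$ under the alternative.

*Generating the data.* Independently draw uniform signs $A\in\{\pm1\}^N$ and a standard normal matrix $Y\in\mathbb R^{N\times O}$. The matrix $V=[A,Y]/(4\sqrt N)$ has norm below one with high probability. With a new standard normal matrix $G'$, let the dictionary consist of an intercept and
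$$VZ+(I-VV^\top)^{1/2}G'.$$
Under the null, the covariates are independent of $(A,Y)$, and all effects are zero. Under the alternative, their rows are
$$x_i=(\alpha A_i+\rho z^\top Y_i)v+G_i,$$
where the $G_i$ are standard normal and independent of $(A,Y,T,T')$, and
$$v=\frac{\mathbf 1_T}{\sqrt{s'}},\qquad z=\frac{\mathbf 1_{T'}}{\sqrt k},\qquad\alpha=\frac\gamma4\sqrt{\frac{s'}N},\qquad\rho=\alpha\sqrt k\le\gamma .$$

*The assumptions hold.* Put $u_i=v^\top x_i$. Given $(T,T')$, Gaussian conditioning yields
$$Y_i\mid(x_i,A_i)\sim N\Big(\frac{\rho(u_i-\alpha A_i)}{1+\rho^2}z,\ I-\frac{\rho^2}{1+\rho^2}zz^\top\Big).$$
The log odds of $A_i=1$ given $x_i$ are $2\alpha u_i/(1+\rho^2)$. Conditioning on the high-probability event $\max_i|u_i|\le3\sqrt{\log p}$ gives Assumptions 1–3 with correlated Gaussian errors. The covariate matrix differs from a standard normal matrix by a term of norm $\lesssim_P(\alpha+\rho)\sqrt N\ll\sqrt N$. Assumption 4 therefore follows as in Section B.2, under both hypotheses.

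*The test.* Under the alternative, the vector of effects is $-2\alpha\rho z/(1+\rho^2)$. In our loss, its distance from zero is a known number
$$\Delta\asymp\frac{s\sqrt k}{N\sqrt O\,\log N}\gtrsim\frac{r_{\rm poly}}{\log^{5/2}N}.$$
Suppose a polynomial-time estimator had error $\lesssim_Pr_{\rm poly}/\log^3N$. Reject the null when its distance from zero exceeds $\Delta/2$. Both error probabilities then tend to zero, which contradicts the conjecture. ∎
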